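# The Bandwidth Cost of Tracking Centralized Gradient Descent in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. bounded the gap between periodic model averaging and centralized gradient descent, and used the bound to choose the aggregation interval under a resource budget. We ask how small this gap can be made by *any* protocol with a given bandwidth. The local losses on $\mathbb R^d$ are equally weighted, convex, $\beta$-smooth and $\rho$-Lipschitz, with gradient divergence $\delta$. The target is the $T$-th centralized iterate with step size $\eta\le1/\beta$. Each link may carry $Kd$ bits. Put $\tau=T/K$ and $\kappa=\min\{1,\eta\beta\tau\}$, and suppose that $\eta\beta T\ge4$, that $\tau$ exceeds a universal constant, and that $\rho\gtrsim\delta\sqrt{K/\kappa}$.

For an even number of nodes and $d\ge3$, every deterministic protocol has worst-case gap $\Omega(\eta\delta\sqrt{\kappa T\tau})$. A rounded version of periodic averaging attains this gap with $O(Kd+d\log(\rho/\delta))$ bits per link. For two nodes and $d\gtrsim K$, every randomized protocol has worst-case expected gap $\Omega(\kappa\eta\delta\sqrt{T\tau})$. This is attained with a logarithmic factor more bits. The lower bounds place no restriction on local computation, message content or the number of rounds.

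## I. Introduction

In federated learning, edge nodes train a shared model without pooling their data [2]. The natural reference is the model that gradient descent would have produced on the pooled data. This reference carries more information than its loss: when training stops early, or when the minimizer is not unique, parameters with equal loss can make different predictions.

Wang et al. [1] built their resource-aware controller on this comparison. Their Theorem 1 shows that $\tau$ local updates move the averaged parameter at most
$$h(\tau)=\frac{\delta}{\beta}\big((1+\eta\beta)^\tau-1\big)-\eta\delta\tau$$
away from a centralized run with the same starting point. Over $K$ aggregations, this gives an end-to-end gap of at most $Kh(\tau)$. One might hope to do better through a sharper analysis, adaptive aggregation, drift correction, compression, or an entirely different protocol.

In this paper, we find the limit of all such improvements when the constrained resource is bandwidth. With the notation and parameter conditions of the abstract, our contributions are as follows.

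1. We prove that deterministic protocols with $Kd$ bits per link have gap $\Omega(\eta\delta\sqrt{\kappa T\tau})$, for any even number of nodes and any $d\ge3$ (Theorem 1).
2. We prove that randomized two-node protocols have gap $\Omega(\kappa\eta\delta\sqrt{T\tau})$ when $d\gtrsim K$ (Theorem 2).
3. We show that periodic averaging attains the first bound (Theorem 3). For $\eta\beta\tau\le1$, one random correction per interval attains the second, with a logarithmic overhead in bits (Theorem 4).

Consider the regime $\eta\beta\tau\ge1$, in which $h(\tau)$ grows exponentially. There the true worst-case gap is of order $\eta\delta\sqrt{T\tau}$. Under the conditions of Theorem 2, not even a randomized protocol improves on periodic averaging by more than a constant factor.

## II. Related Work

The *loss* of local gradient methods on heterogeneous data has been studied extensively [3]–[6]. The lower bounds in these works concern either a fixed algorithm or algorithms that can only use coordinates exposed by gradients. Arjevani and Shamir [7] prove multi-round bounds under a structural assumption of this kind, and an unrestricted bound for one round. These results do not cover many rounds of arbitrarily encoded messages.

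Unrestricted bounds in bits begin with Tsitsiklis and Luo [8], who show that convex minimization needs $\Omega(d\log(1/\varepsilon))$ bits. Alistarh and Korhonen [9] treat many nodes, using an equality problem for deterministic protocols. Linear systems and linear programs are studied in [10]. The bounds of [8], [9] grow logarithmically in $1/\varepsilon$, whereas ours are as large as $d(\eta\delta T/\varepsilon)^2$. Our task is different, however, and we claim no lower bound for minimizing the loss.

Several ingredients come from earlier work:

- A maximum over a subset of nearly orthogonal vectors is Feldman's construction [11]. Auxiliary coordinates that steer gradient descent appear in [12].
- The communication arguments use fooling sets and discrepancy [13], [14].
- Square-root error bounds for nonexpansive evolutions go back to [15], and Lemma 4 is a perturbed-iterate estimate as in [16].
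- Our rounding follows modular quantization [17], [18].
- Our random correction adapts the randomized midpoint idea [19]. An analogous gain from randomization is known for the query complexity of initial value problems [20].

To our knowledge, matching bandwidth bounds for reproducing centralized gradient descent have not been published. Sections III and IV define the problem. Section V gives the lower bounds, Section VI the protocols, and Section VII concludes.

## III. Preliminaries and Definitions

### A. Loss Functions

Node $i\in\{1,\dots,N\}$ holds a loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. Norms are Euclidean, and $\rho\ge\delta>0$. We use the assumptions of [1], with equal weights and a common divergence bound.

**Assumption 1.** Each $F_i$ is convex, $\beta$-smooth and $\rho$-Lipschitz. The function $F$ has a minimizer, and $\|\nabla F_i(w)-\nabla F(w)\|\le\delta$ for all $i$ and $w$.

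Throughout, $0<\eta\le1/\beta$. We use the standard cocoercivity inequality
$$\langle\nabla F_i(w)-\nabla F_i(w'),w-w'\rangle\ge\tfrac1\beta\|\nabla F_i(w)-\nabla F_i(w')\|^2.\tag{1}$$
It also holds for $F$. It implies that a gradient step of size at most $1/\beta$ is nonexpansive.

### B. Distributed and Centralized Gradient Descent

Centralized gradient descent starts at a public point $v(0)=w(0)$ and follows $v(t+1)=v(t)-\eta\nabla F(v(t))$. Unlike the auxiliary sequences of [1], it is never resynchronized with the nodes.

In *periodic averaging* [1, Algorithm 1], each node takes $\tau$ gradient steps on its own loss, after which all parameters are replaced by their mean. This is repeated $K$ times. We write $w(t)$ for the mean parameter and set
$$\tau=T/K,\qquad \kappa=\min\{1,\eta\beta\tau\},\qquad r=\eta\delta\tau.$$
Thus $r\sqrt K=\eta\delta\sqrt{T\tau}$. We assume $\eta\beta T\ge4$, so that $K\kappa\ge1$. The lower bounds do not need $\tau$ to be an integer. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

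## IV. Problem Formulation

Each node knows its loss completely and has unlimited computing power. It is linked to an aggregator, which holds no data. All numerical parameters are public.

In a *deterministic protocol*, each message of a node is a function of its loss and of the conversation so far on its link. The aggregator's messages and its output $\hat w$ are functions of the conversations on all links. The protocol uses *$B$ bits per link* if the conversation on each link takes at most $2^B$ values over all instances. A conversation includes both directions and any observable timing. A *randomized protocol* is a distribution over such protocols, so shared randomness is free.

The *gap* of a protocol is the supremum of $\mathbb E\|\hat w-v(T)\|$ over instances satisfying Assumption 1. We seek the smallest gap achievable with $B=Kd$.

We will use the following *splicing property*. Suppose node $i$ has the same conversation in two runs of a deterministic protocol, holding $F_i$ in the first and $F_i'$ in the second. Then replacing $F_i$ by $F_i'$ in the first run changes no message on any link. This follows by induction on the messages, and it can be applied to several nodes at once.

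## V. Lower Bound Analysis

### A. Definitions

Let $N$ be even. Half of the nodes are *drivers* and half are *readers*. The parameter is $w=(s,x,z)$, with $s\in\mathbb R$ and $x\in\mathbb R^m$.

The coordinate $s$ decays steadily and serves as a clock. In each of $J$ time windows, the drivers move $x$ out in a private direction and back. The readers test these excursions, and the outcomes accumulate in $z$. All losses are fixed convex functions, with no dependence on the iteration number.

Given an integer $J\ge1$ and universal constants $c_1,C_1$ to be chosen, define
$$\ell=\frac{T}{2J},\quad \kappa_0=\min\{1,\eta\beta\ell\},\quad \lambda=\frac{\kappa_0}{4\eta\ell},\quad A=c_1\eta\delta\ell,\quad L=\frac{\lambda A}{100},$$
$$S=C_1\eta\delta T\sqrt{J/\kappa_0},\qquad \mu=(1-e^{-1/T})/\eta .$$
Then $\lambda\le\beta/4$, $J\kappa_0\ge1$ and $\eta L\ell=\kappa_0A/400$. The initial point is $(S,0,0)$.

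*Paths.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals $1$ on $[1/4,3/4]$. For unit vectors $a=(a_1,\dots,a_J)$ in $\mathbb R^m$, let
$$X_a(\sigma)=A\sum_{j=1}^J\chi(\sigma/\ell-j)\,a_j,\qquad Y_a(\sigma)=X_a(\sigma)+\frac{2}{\eta\lambda}\big(X_a(\sigma+1)-X_a(\sigma)\big).$$
For $\ell\ge1$, both vanish outside $[0,T]$. The clock reading is $\sigma(s)=T\ln(S/s)$. For a path $U$, let $\tilde U(s)=U(\sigma(s))$ if $s>0$, and $\tilde U(s)=0$ otherwise.

*Drivers.* Let $H_{\lambda,G}$ be the Huber function that vanishes at $0$ and has gradient $\lambda u$ when $\lambda\|u\|\le G$, and $Gu/\|u\|$ otherwise. Put $\Psi=H_{\mu,2\mu S}$. All drivers hold the same sequence $a$ and the loss
$$F_i(s,x,z)=\Psi(s)+H_{\lambda,\delta/4}\big(x-\tilde Y_a(s)\big).$$

*Readers.* A reader is specified by a path $U$, equal to $0$ or to some $X_{a'}$, and a convex $\sqrt2$-Lipschitz function $f(x,z)$ with $f(0,0)\le0$. Different readers may use different $U$ and $f$. The loss is
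$$F_i(s,x,z)=\Psi(s)+\psi\big(x-\tilde U(s),z\big),\qquad \psi(y)=\min_p\Big\{L\max\{0,f(p)\}+\frac\beta8\|p-y\|^2\Big\}.$$
As a Moreau envelope, $\psi$ is convex, $(\beta/4)$-smooth and $\sqrt2L$-Lipschitz. The minimizing point $p$ satisfies
$$\nabla\psi(y)\in L\,\partial\max\{0,f\}(p),\qquad \|p-y\|\le4\sqrt2L/\beta\le\sqrt2A/100.\tag{2}$$
Hence any $\sqrt2$-Lipschitz function changes by at most $A/50$ between $y$ and $p$.

**Lemma 1.** *The constants $c_1,C_1$ can be chosen so that the following holds whenever $\ell\ge10$. The losses satisfy Assumption 1 with Lipschitz constant $O(\delta\sqrt{J/\kappa_0})$. Writing $v(t)=(s_t,x_t,z_t)$ and $\sigma_t=\sigma(s_t)$, we have, for $0\le t\le T$,*
$$|\sigma_t-t|\le\ell/100,\qquad \|x_t-X_a(\sigma_t)\|\le A/20.\tag{3}$$

*Proof.* The curvature of $\Psi$ offsets the nonconvexity caused by the moving targets, and $Y_a$ supplies the force needed to follow $X_a$. See Appendix A. ∎

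Call the integers $t$ with $t/\ell-j\in[0.3,0.7]$ the *$j$-th plateau*. It contains at least $\ell/4$ steps, all before $T$. By (3), $X_{a'}(\sigma_t)=Aa'_j$ on this plateau, for every sequence $a'$.

**Lemma 2.** *For every $n\ge1$, there are at least $2^{n/6}$ vectors in $\{\pm1\}^n$ with pairwise inner products at most $n/2$.*

*Proof.* Choose the vectors greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-n/8}\le2^{-n/6}$ of the cube. ∎

### B. Main Results

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Suppose that*
$$\eta\beta T\ge4,\qquad \tau\ge C,\qquad \rho\ge C\delta\sqrt{K/\kappa}.\tag{4}$$
*If $N$ is even and $d\ge3$, then every deterministic protocol with $Kd$ bits per link has gap at least*
$$c\,\eta\delta\sqrt{\kappa T\tau}.$$

*Proof.* Take $J=24K$, $m=d-2$ and $z\in\mathbb R$. Then $\kappa_0=\Theta(\kappa)$, so (4) lets us apply Lemma 1.

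Apply Lemma 2 with $n=Jm$. Cut each vector into $J$ blocks and scale the blocks to unit length. Since $m\ge d/3$, this gives a code with at least $2^{Kd+1}$ words. Distinct words satisfy $\sum_j\|a_j-a'_j\|^2\ge J$. Each term is at most $4$, so
$$\|a_j-a'_j\|\ge\tfrac12\quad\text{for at least }3J/16\text{ indices }j.\tag{5}$$

A reader *holding* $a'$ uses $U=X_{a'}$ and
$$f(x,z)=\|x\|-\phi z-A/4,\qquad \phi=(J\kappa_0)^{-1/2}\le1.$$
By (2), $z_t$ is nondecreasing.

Suppose first that all nodes hold the same word $a$. By (2) and (3), at every step $f(p)\le A/20+A/50-A/4<0$. Therefore $z_T=0$.

Consider these runs as $a$ ranges over the code. For a given reader, at most $2^{Kd}$ words produce a conversation on its link that no other word produces. These are at most half of the words. By averaging, there is a word $a$ such that at least half of the readers $i$ have the same conversation for some other word $a^{(i)}$. Give each such reader the word $a^{(i)}$. By splicing, the output does not change.

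We now bound $z_T$ in the new instance. Suppose that $z_T\le A/(10\phi)$. For a switched reader, on any plateau satisfying (5),
$$f(p)\ge A\Big(\frac12-\frac1{20}-\frac1{50}-\frac1{10}-\frac14\Big)>0.$$
That reader then adds $\eta\phi L/N$ to $z$ at each step of the plateau. At least $N/4$ readers were switched, so
$$z_T\ge\frac N4\cdot\frac{3J}{16}\cdot\frac\ell4\cdot\frac{\eta\phi L}{N}=\Omega\big(A\sqrt{J\kappa_0}\big).$$
The same order of magnitude holds if $z_T>A/(10\phi)$.

Thus two instances have the same output, while their targets are $\Omega(A\sqrt{J\kappa_0})=\Omega(r\sqrt{K\kappa})$ apart. The output is at least half this distance from one of them. ∎

Theorem 1 covers every deterministic rule for adapting $\tau$, together with any deterministic compression or drift correction. Its instances do not defeat randomization, because a few sampled windows reveal whether two words differ. For the next theorem, we therefore store the outcome of each window in its own coordinate, and make each outcome cost $\Omega(d)$ bits to learn.

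**Lemma 3.** *Let $\mathcal C_1,\dots,\mathcal C_J$ be sets of size $M\ge256$. One node holds uniformly random elements $a_j\in\mathcal C_j$, and another holds uniformly random subsets $\mathcal S_j\subseteq\mathcal C_j$, all independent. Suppose a protocol uses $B\le J\log_2M/128$ bits per link and guesses, for each $j$, whether $a_j\in\mathcal S_j$. Then it makes at least $J/4$ errors in expectation.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. If (4) holds, $N=2$ and $d\ge CK$, then every randomized protocol with $Kd$ bits per link has gap at least*
$$c\,\kappa\,\eta\delta\sqrt{T\tau}.$$

*Proof.* Take $J=5000K$, $m=\lfloor(d-1)/2\rfloor$ and $z\in\mathbb R^J$. For large $C$, we have $J\le m$ and Lemma 1 applies. Any remaining coordinates are unused.

By Lemma 2, there are $2^{m/6}$ or more unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/2$. Since $m\ge J\ge5000$, we can select among them disjoint sets $\mathcal C_1,\dots,\mathcal C_J$ of size $M=\lceil2^{m/12}\rceil$. As $d\le3m$, we have $Kd\le J\log_2M/128$.

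Draw the inputs as in Lemma 3. The driver holds $a$. The reader uses $U=0$ and
$$f(x,z)=\max\Big\{-A,\ \max_j\max_{u\in\mathcal S_j}\big(\langle u,x\rangle-z^{(j)}-\tfrac35A\big)\Big\}.$$
By (2), each coordinate $z^{(j)}_t$ is nondecreasing. There are two cases.

*Case $a_j\notin\mathcal S_j$.* Every $u\in\mathcal S_j$ differs from all of $a_1,\dots,a_J$. By (3), $\langle u,x_t\rangle\le0.55A$ at all times. The affine form belonging to $u$ is therefore at most $(0.55+0.02-0.6)A<0$ at $p$. Hence $z_T^{(j)}=0$.

*Case $a_j\in\mathcal S_j$.* On the $j$-th plateau, the same estimate shows that every form except that of $a_j$ is negative at $p$. The form of $a_j$ is at least $0.33A-z^{(j)}_t$ there. So $z^{(j)}$ grows by $\eta L/2$ per step as long as it is at most $0.3A$. Hence
$$z_T^{(j)}\ge\min\{0.3A,\ \eta L\ell/8\}=\kappa_0A/3200=:\zeta .$$

Guess that $a_j\in\mathcal S_j$ exactly when coordinate $z^{(j)}$ of $\hat w$ is at least $\zeta/2$. If this makes $E$ errors, then
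$$\|\hat w-v(T)\|\ge\frac\zeta2\sqrt E\ge\frac{\zeta E}{2\sqrt J}.$$
By Lemma 3, the expected distance is at least $\zeta\sqrt J/8=\Omega(\kappa r\sqrt K)$. Some instance attains at least this average. ∎

The reader in this proof has exponentially many affine pieces, which Assumption 1 permits. In both constructions all local losses are minimized at the origin, so the difficulty does not come from disagreement about the optimum.

## VI. Matching Protocols

In this section $N$ is arbitrary and $\tau$ is an integer. Otherwise one uses intervals of at most $\lceil\tau\rceil$ steps, which changes only constants.

### A. Periodic Averaging

Exact averages cannot be sent with finitely many bits. The following aggregation step preserves the mean exactly, so coarse rounding suffices. It uses the lattice $\mathcal L=(r/\sqrt d)\mathbb Z^d$.

**Algorithm 1 (rounded aggregation).**

1. Node $i$ rounds $w_i$ to a nearest point $q_i\in\mathcal L$ and sends a fixed linear hash of $q_i$, specified in Appendix C.
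2. The aggregator recovers the differences $q_i-q_1$, and hence the vectors $\bar q-q_i$, where $\bar q$ is the mean of the $q_i$.
3. It rounds each coordinate of $\bar q-q_i$ up or down, obtaining $m_i\in\mathcal L$ with $\sum_im_i=0$.
4. Node $i$ receives $m_i$ and sets $w_i\leftarrow w_i+m_i$.

At the last aggregation, node 1 also sends $q_1$ in full, and the aggregator outputs $\bar q$.

**Theorem 3.** *Under Assumption 1, exact periodic averaging satisfies*
$$\|w(T)-v(T)\|\le\eta\delta\sqrt{\kappa T\tau}.$$
*With Algorithm 1, the gap is at most $4\eta\delta\sqrt{\kappa T\tau}$, and each link carries $O(Kd+d\log(\rho/\delta))$ bits.*

*Proof.* Each interval adds $O(\kappa r^2)$ to the *squared* gap. See Appendix C. ∎

Theorem 1 is therefore tight up to constants whenever $\log(\rho/\delta)=O(K)$. In this range, deterministic adaptation of $\tau$ improves the worst-case gap of a fixed interval by at most a constant factor at equal bandwidth.

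### B. A Randomized Correction

When $\eta\beta\tau\ge1$, Theorem 3 also matches Theorem 2. For shorter intervals, we replace each averaging step by the following procedure.

**Algorithm 2 (one interval with a random correction).**

1. From the common parameter, each node computes its local iterates $w_i(0),\dots,w_i(\tau)$.
2. For a shared uniform index $\iota\in\{0,\dots,\tau-1\}$, the nodes obtain the mean $w(\iota)$ of the $w_i(\iota)$.
3. The new common parameter is the mean of
$$w_i(\tau)-\eta\tau\big[\nabla F_i(w(\iota))-\nabla F_i(w_i(\iota))\big].$$

**Theorem 4.** *Under Assumption 1, if $\eta\beta\tau\le1$, then $K$ intervals of Algorithm 2 give*
$$\big(\mathbb E\|\hat w-v(T)\|^2\big)^{1/2}\le\kappa\,\eta\delta\sqrt{T\tau}.$$
*Twice this bound is achieved with $O(Kd\log(2K\rho/\delta))$ bits per link.*

*Proof.* The correction removes the leading bias in expectation and adds variance $O(\kappa^2r^2)$ per interval. See Appendix D. ∎

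To read these results as a resource requirement, put $Q=\eta\delta T/\varepsilon$ and solve for $K$. Within the parameter ranges of the theorems, the number of bits per link needed for gap $\varepsilon$ is as follows.

| Protocols | Bits per link | Tight up to |
|---|---|---|
| Deterministic, $N$ even, $d\ge3$ | $d\min\{Q^2,\ Q\sqrt{\eta\beta T}\}$ | a constant, if $\log(\rho/\delta)=O(K)$ |
| Randomized, $N=2$, $d\gtrsim K$ | $d\min\{Q^2,\ (Q\eta\beta T)^{2/3}\}$ | a factor $O(\log(2K\rho/\delta))$ |

### C. The Role of the Lipschitz Constant

Neither $h(\tau)$ nor the gap bounds above depend on $\rho$, but (4) requires $\rho$ to be large enough. Some such condition is necessary.

**Proposition 1.** *Under Assumption 1, if $\eta\beta\tau\le1$, there is a deterministic protocol with $O(Kd\log(2K))$ bits per link and gap at most $3\eta\rho\tau$.*

*Proof.* The protocol takes $K$ centralized steps of size $\eta\tau$. See Appendix E. ∎

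At $\eta\beta\tau=1$, this protocol violates the conclusion of Theorem 1, for its own budget, once $\rho\ll\delta\sqrt K/\log(2K)$. At this choice of parameters, the condition on $\rho$ in Theorem 1 is therefore sharp up to a polylogarithmic factor.

## VII. Conclusion

We have determined the bandwidth needed to reproduce centralized gradient descent for equally weighted nodes under the assumptions of [1] and condition (4). Periodic averaging is optimal among deterministic protocols, up to constants and the cost of sending the final model. For two nodes in high dimension, it remains optimal among randomized protocols when $\eta\beta\tau\ge1$. For shorter intervals, one random correction is optimal up to a logarithmic factor in bits. We have not determined the randomized complexity for $d\ll K$ or for many nodes, nor the optimal gap when $\rho$ is below the threshold in (4).

## Appendix

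### A. Proof of Lemma 1

Implicit constants below depend only on $\chi$. We choose $c_1\le1$ small and then $C_1$ large.

*The losses.* The bumps in $X_a$ have disjoint interiors, so $\|X_a^{(k)}\|=O(A/\ell^k)$ for $k\le3$. Since $2/(\eta\lambda)=8\ell/\kappa_0$, each path $U\in\{0,X_{a'},Y_a\}$ satisfies
$$\|U^{(k)}\|=O\big(A/(\kappa_0\ell^k)\big),\qquad k=1,2.$$
The function $\tilde U$ is smooth and supported in $[S/e,S]$. On this interval, $|\sigma'|=O(T/S)$ and $|\sigma''|=O(T/S^2)$. The chain rule and $\ell\le T$ give
$$\|\tilde U'\|=O\Big(\frac{1}{C_1\sqrt{J\kappa_0}}\Big),\qquad \|\tilde U''\|=O\Big(\frac{1}{C_1^2\eta\delta T}\Big).\tag{6}$$
We also have $1/(2\eta T)\le\mu\le1/(\eta T)\le\beta/4$. For large $C_1$, it follows that $\|\tilde U'\|\le1$ and $\frac\delta4\|\tilde U''\|\le\mu$.

Each loss has the form $\Psi(s)+P_i$, where $P_i=\varphi(x-\tilde U(s),z)$ and $\varphi$ is convex, $(\beta/4)$-smooth and $(\delta/4)$-Lipschitz. If $\varphi$ is twice differentiable, then
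$$\nabla^2P_i=D^{\mathsf T}\nabla^2\varphi\,D-\langle\nabla_x\varphi,\tilde U''\rangle\,e_se_s^{\mathsf T},$$
where $D$ is the Jacobian of the inner map and $\|D\|^2\le2$.

The last term has norm at most $\mu$. It vanishes unless $s\in[S/e,S]$, and there $\Psi''=\mu$. Hence $F_i$ is convex, with smoothness at most $\beta/2+2\mu\le\beta$. For general $\varphi$, mollify and pass to the limit; mollification preserves its three properties.

Next, $\|\nabla P_i\|\le\sqrt2\,\delta/4\le\delta/2$. Since $\Psi$ is common to all nodes, the divergence is at most $\delta$. The Lipschitz constant is at most $2\mu S+\delta/2=O(C_1\delta\sqrt{J/\kappa_0})$. All losses are nonnegative and vanish at the origin, so $F$ has a minimizer.

*The trajectory.* We prove (3) by induction. It is clear at $t=0$. Suppose it holds up to time $t<T$. Then $s_t\in[S/3,2S]$, where $\Psi$ is quadratic. Using $|\partial_sP_i|\le\frac\delta4\|\tilde U'\|$ and (6), we obtain
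$$s_{t+1}=e^{-1/T}s_t\Big(1+O\Big(\frac1{C_1^2JT}\Big)\Big),\qquad \sigma_{t+1}=\sigma_t+1+O\Big(\frac1{C_1^2J}\Big).\tag{7}$$
Summing these errors gives $|\sigma_{t+1}-(t+1)|=O(\ell/C_1^2)\le\ell/100$.

Let $e_t=x_t-X_a(\sigma_t)$. For small $c_1$,
$$\lambda\|x_t-Y_a(\sigma_t)\|\le\frac{\lambda A}{20}+\frac2\eta\sup\|X_a'\|=O(c_1\delta)\le\frac\delta4.$$
So the drivers' Huber function is in its quadratic region. Let $g_t$ be the mean $x$-gradient of the readers, which satisfies $\|g_t\|\le\sqrt2L\le\lambda A/50$. The update is
$$x_{t+1}=x_t-\frac{\eta\lambda}2\big(x_t-Y_a(\sigma_t)\big)-\frac\eta2g_t.$$
Substituting the definition of $Y_a$ gives
$$e_{t+1}=\Big(1-\frac{\eta\lambda}2\Big)e_t-\frac\eta2g_t+X_a(\sigma_t+1)-X_a(\sigma_{t+1}).$$
By (7) and $J\kappa_0\ge1$, the last difference has norm $O(A/(C_1^2J\ell))=O(\eta\lambda A/C_1^2)$. For large $C_1$, this is at most $\frac{\eta\lambda}2\cdot\frac A{50}$. Therefore
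$$\|e_{t+1}\|\le\Big(1-\frac{\eta\lambda}2\Big)\frac A{20}+\frac{\eta\lambda}2\cdot\frac A{25}\le\frac A{20}.\qquad∎$$

### B. Proof of Lemma 3

It suffices to treat deterministic protocols. By splicing, the inputs that produce a given pair of conversations form a product set $\mathcal A\times\mathcal B$. There are at most $2^{2B}$ such sets, and the guesses are constant on each.

Let $\epsilon_j(u)=1$ if $u\in\mathcal S_j$, and $\epsilon_j(u)=-1$ otherwise. These signs are independent and uniform. For $I\subseteq\{1,\dots,J\}$, put $\epsilon_I=\prod_{j\in I}\epsilon_j(a_j)$. Let $a'$ be an independent copy of $a$. By Cauchy–Schwarz,
$$\big(\mathbb E[1_{\mathcal A}1_{\mathcal B}\epsilon_I]\big)^2\le\mathbb E_{\mathcal S}\big(\mathbb E_a[1_{\mathcal A}\epsilon_I]\big)^2\le\Pr[a_j=a'_j\text{ for all }j\in I]=M^{-|I|}.$$

Let $Z_j=1$ if guess $j$ is correct, and $Z_j=-1$ otherwise. Put $\theta=8/\log_2M\le1$. Summing over the product sets gives
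$$\Big|\mathbb E\prod_{j\in I}Z_j\Big|\le\min\{1,\,2^{2B}M^{-|I|/2}\}\le\big(2^{2B}M^{-|I|/2}\big)^\theta\le2^{J/8}16^{-|I|}.$$
Expanding the product now yields
$$\mathbb E\prod_j(1+Z_j/2)\le2^{J/8}(33/32)^J.$$
Let $q$ be the expected fraction of errors. Taking logarithms and applying Jensen's inequality,
$$(1-q)\log_2\tfrac32-q\le\tfrac18+\log_2\tfrac{33}{32}<0.17.$$
Hence $q>1/4$. ∎

### C. Proof of Theorem 3

We first record a one-step estimate.

**Lemma 4.** *For any points $y,v,y_1,\dots,y_N$, let $y^+=y-\frac\eta N\sum_i\nabla F_i(y_i)$ and $v^+=v-\eta\nabla F(v)$. Then*
$$\|y^+-v^+\|^2\le\|y-v\|^2+\frac{\eta\beta}N\sum_i\|y_i-y\|^2.$$

*Proof.* Put $g_i=\nabla F_i(y_i)-\nabla F_i(v)$. By convexity of the squared norm, the increase is at most the mean of $-2\eta\langle g_i,y-v\rangle+\eta^2\|g_i\|^2$. By (1) and $\eta\le1/\beta$, each of these terms is at most
$$-\frac\eta\beta\|g_i\|^2+2\eta\|g_i\|\|y_i-y\|\le\eta\beta\|y_i-y\|^2.\qquad∎$$

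*One interval.* Suppose all nodes start the interval within $r_0$ of their mean. Let $u(j)$ be the centralized run started at that mean. Nonexpansiveness and the divergence bound give
$$\|w_i(j)-u(j)\|\le D_j:=r_0+\eta\delta j,\qquad 0\le j\le\tau.\tag{8}$$
The mean squared distance of the nodes from their own mean is thus at most $D_j^2$. By Lemma 4, the interval increases $\|w-v\|^2$ by at most $\eta\beta\tau(r_0+r)^2$.

For a second bound, consider the step from $j-1$ to $j$, and mark values after the step by $+$. Let $e_i=w_i-v$ and $b_i=\nabla F_i(v)-\nabla F(v)$. Nonexpansiveness gives $\|e_i^++\eta b_i\|\le\|e_i\|$, that is,
$$\|e_i^+\|^2\le\|e_i\|^2-2\eta\langle b_i,e_i^+\rangle-\eta^2\|b_i\|^2.$$
Average over $i$. Since $\sum_ib_i=0$, we may replace $e_i^+$ in the inner product by $w_i(j)-u(j)$. As $\eta\|b_i\|\le\eta\delta\le D_j$, the mean of $\|e_i\|^2$ increases by at most
$$2\eta\delta D_j-\eta^2\delta^2=D_j^2-D_{j-1}^2.$$
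This mean is at most $\|w-v\|^2+r_0^2$ at the start of the interval, and at least $\|w-v\|^2$ at its end. So the interval increases $\|w-v\|^2$ by at most $(r_0+r)^2$.

If every aggregation preserves the mean and restores the spread $r_0$, the two bounds give
$$\|w(T)-v(T)\|\le(r_0+r)\sqrt{K\kappa}.\tag{9}$$
Exact averaging has $r_0=0$, which proves the first claim.

*Rounding.* Step 3 of Algorithm 1 is possible because real numbers with sum zero can be rounded up or down to integers with sum zero. The mean is therefore preserved. We have
$$\|w_i-q_i\|\le r/2,\qquad \|w-\bar q\|\le r/2,\qquad \|m_i-(\bar q-q_i)\|\le r.$$
Thus (9) holds with $r_0=2r$. The output $\bar q$ has gap at most $3r\sqrt{K\kappa}+r/2\le4r\sqrt{K\kappa}$.

*Bits.* By (8), $\|q_i-q_{i'}\|\le7r$ for all $i,i'$, and so $\|m_i\|\le8r$. By volume comparison, a ball of radius $Rr$ contains at most $(O(R+1))^d$ points of $\mathcal L$. Hence $m_i$ takes $O(d)$ bits.

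To define the hash, identify $\mathcal L$ with $\mathbb Z^d$. Let $W$ be the set of nonzero integer vectors of norm at most $14\sqrt d$. Choose a prime $P=2^{O(d)}$ larger than both $|W|$ and $14\sqrt d$. A random linear map $\mathbb Z^d\to\mathbb Z_P$ vanishes on a given element of $W$ with probability $1/P$. So some such map vanishes on no element of $W$, and we fix it as the hash. The difference of the hashes of $q_i$ and $q_1$ then determines $q_i-q_1$, and each hash takes $O(d)$ bits.

Finally, $\|q_1-w(0)\|\le\eta\rho T+7r$ at the last aggregation. Sending $q_1$ therefore takes $O(d\log(2K\rho/\delta))$ bits. ∎

### D. Proof of Theorem 4

Here $\kappa=\eta\beta\tau$. Condition on the start of an interval, and index its steps from $0$. Let
$$\Delta(j)=\frac1N\sum_i\big[\nabla F_i(w(j))-\nabla F_i(w_i(j))\big],\qquad y(j)=w(j)-\eta\sum_{j'<j}\Delta(j').$$
By smoothness and (8) with $r_0=0$, we have $\|\Delta(j)\|\le\beta\eta\delta j$. Hence $\|y(j)-w(j)\|\le\kappa r/2$.

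Since $y(j+1)=y(j)-\eta\nabla F(w(j))$, Lemma 4 gives
$$\|y(\tau)-v(\tau)\|^2\le\|w(0)-v(0)\|^2+\kappa^3r^2/4.$$
The new common parameter is $w(\tau)-\eta\tau\Delta(\iota)$. Its mean is $y(\tau)$, and its variance is at most $\kappa^2\eta^2\delta^2\,\mathbb E\iota^2\le\kappa^2r^2/3$. So each interval adds at most $\kappa^2r^2$ to the mean squared gap. This proves the first claim.

Now send every vector as an offset from the start of the interval, rounded to error $\xi=\kappa r/(4\sqrt K)$. The error in $w(\iota)$ is at most $2\xi$, and step 3 multiplies it by at most $\kappa\le1$. The second exchange adds at most $2\xi$. The root mean squared gaps $\varepsilon_k$ therefore satisfy
$$\varepsilon_{k+1}\le\sqrt{\varepsilon_k^2+\kappa^2r^2}+4\xi.$$
By induction, $\varepsilon_K\le\kappa r\sqrt K+4K\xi=2\kappa r\sqrt K$.

The offsets have norm $O(\eta\rho\tau)$, and $\kappa\ge1/K$. So each takes $O(d\log(2K\rho/\delta))$ bits. ∎

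### E. Proof of Proposition 1

The argument follows the approach of [21]. Consider gradient descent on $F$ with step $\gamma\le1/\beta$, iterates $w_k$ and gradients $g_k$. Let $y$ be its piecewise linear interpolation, with $y(k\gamma)=w_k$. Let $u$ solve $\dot u=-\nabla F(u)$ from the same initial point.

At time $(k+\theta)\gamma$, with $0<\theta<1$, convexity gives
$$\frac12\frac{d}{dt}\|y-u\|^2\le F(y)-F(w_k)-\langle g_k,y-w_k\rangle\le\theta\gamma\langle g_k-g_{k+1},g_k\rangle.$$
By (1), $\langle g_k-g_{k+1},g_k\rangle\ge\|g_k-g_{k+1}\|^2$. It follows that
$$\langle g_k-g_{k+1},g_k\rangle\le\|g_k\|^2-\|g_{k+1}\|^2.$$
Integrating and telescoping, we get $\|w_k-u(k\gamma)\|\le\gamma\rho$.

Apply this with $\gamma=\eta$ and with $\gamma=\eta\tau$. Then $K$ steps of size $\eta\tau$ end within $2\eta\rho\tau$ of $v(T)$.

Each such step needs one exchange of gradients. Rounding them so that the averaged gradient has error at most $\rho/K$ takes $O(d\log(2K))$ bits per link. By nonexpansiveness, these errors add at most $\eta\rho\tau$ in total. ∎
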